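# The Optimal Loss Exponent of Clustered D2D Caching Networks with Static Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Device caching with device-to-device (D2D) delivery relieves the base stations (BSs) of a cellular network. Amer et al. optimized caching and spectrum partitioning for Poisson BSs and Thomas-clustered devices, using service rates averaged over node positions. We determine how far any design can go when the positions are fixed. We assume equal-size files cached whole, fixed-rate one-hop unicast links, interference treated as noise, no thermal noise, and Rayleigh fading unknown to the scheduler. Then no policy serves all requests at any positive per-client load $\rho$. As $\rho\to0$, the least fraction of requests lost under any admission, association, scheduling, power control and spectrum policy is $\exp(-(\mathcal E+o(1))/\rho)$, and we give a variational formula for $\mathcal E$. In contrast, the loss with always-on BSs and nearest-BS association decays at best polynomially. Reserving a fixed share $\omega\in(0,1)$ of the spectrum for D2D lowers the exponent to exactly $(1-\omega)\mathcal E$. Probabilistic caching can fall short of the best exponent by a factor proportional to the cluster size, which is the largest possible order.

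**Index Terms**—D2D caching, spatiotemporal model, admission control, spectrum partitioning, large deviations.

## I. Introduction

Mobile devices gather in groups, so a requested file is often stored on a nearby device. Cluster processes describe this geometry [2], and probabilistic caching (PC) fills the caches without coordination [3]. Amer et al. [1] added request queues and a tier of BSs that serves the cache misses. They derived stability conditions from a dominant system with dummy transmissions, found the delay-optimal spectrum split in closed form, and optimized PC numerically. They left admission control for future work.

The service rates in [1] are spatial averages, which suits a geometry that changes faster than the queues. When nodes stay in place, a badly located client remains badly located. We show that admission control is then unavoidable, and we ask how little traffic it must turn away.

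### A. State of the Art and Prior Works

Static Poisson networks under random access are known to contain unstable queues. Zhong et al. [4] therefore introduced $\varepsilon$-stability, which tolerates a fraction $\varepsilon$ of them. Bounds on the critical arrival rate of bipolar networks appear in [4], [5], and particular cellular schedulers are compared in [6]. These works fix the access rule. Feng and Baccelli [7] obtain guarantees for all links under spatial regulation, which Poisson processes do not satisfy.

Among results that optimize over policies, Vaze and Iyer [8] bound the mean number of retransmissions under local strategies with nearest-BS association. Bordenave [9] studies the feasibility of power allocation in infinite networks. Ji, Caire and Molisch [10] give throughput–outage scaling laws for D2D caching under the protocol model. Closest in method, Hirsch et al. [11] derive a variational exponent for the probability that many users of a single BS are poorly served under a given relaying rule.

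To our knowledge, no earlier work identifies the loss exponent of a network with Poisson BSs under optimal control, with or without caches. For the model of Section II, we contribute the following.

- We prove a lower bound on the loss that holds for every policy, including centralized ones with dynamic spectrum sharing.
- We construct policies that match its light-load exponent and give every admitted client a finite mean delay.
- We quantify the cost, in this exponent, of three ingredients of [1]: the dominant system, the spectrum split and PC.

Section II gives the model and Section III defines the exponent. Section IV states the main theorem, Section V makes the comparisons, and Section VI concludes.

## II. System Model

### A. Network Model

The geometry is that of [1]. BSs and cluster centers form independent planar Poisson point processes (PPPs) of densities $\lambda_b$ and $\lambda_p$, and $\eta=\lambda_p/\lambda_b$. A cluster has one client and a Poisson number of providers with mean $\bar n$. Its members are displaced from the center by independent $\mathcal N(0,\sigma^2I)$ vectors. The clients thus form a PPP of density $\lambda_p$, independently marked by their clusters. All positions are drawn once.

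Path loss is $d^{-\alpha}$ with $\alpha>2$, and thermal noise is neglected. A transmission succeeds if its signal-to-interference ratio (SIR) exceeds a fixed $\theta>0$.

### B. Content Popularity and Caching Model

Each cluster has its own library of $N_f$ files with popularities $q_1\ge\dots\ge q_{N_f}$ summing to one. All files have size $\bar S$, whereas [1] uses exponential sizes. Each provider permanently stores $M$ whole files. The same placement rule is applied independently in every cluster. Two examples are:

- **PC:** providers choose independently, and each stores file $i$ with probability $b_i$, where $\sum_i b_i=M$.
- **Ranked placement:** a cluster with $k$ providers stores the $\min(kM,N_f)$ most popular files.

The *miss mass* $X_u\in[0,1]$ of client $u$ is the total popularity of the files absent from its cluster. Let $\varphi(t)=\mathbb E e^{tX_u}$. Empty clusters give $\mathbb P(X_u=1)\ge e^{-\bar n}$.

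### C. Traffic and Delivery Model

With total bandwidth $W$, take $\bar S/(W\log_2(1+\theta))$ as the time unit. Each client issues Poisson requests at rate $\rho$ per unit time, for files drawn independently from $(q_i)$. Every request needs its own successful transmission. Any BS may serve any request. A provider may send a file that it stores to the client of its own cluster.

A *policy* divides the band into finitely many subbands. On a subband with fraction $f$ of the bandwidth, time is divided into slots of length $1/f$. In each slot the policy selects transmitters and gives each one a power and a pending request. A client may receive on several links, and each link treats all others on its subband as noise. Requests may be rejected.

Providers are available independently in each slot with probability $p\in(0,1]$. Fading gains are unit-mean exponential and independent across transmitter–client pairs, subbands and slots. The policy may use any information except the fading in current and future slots.

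A policy has *share* $\omega$ if subbands of total fraction $\omega$ are reserved for providers and the rest for BSs. This is the overlay of [1]. An unrestricted policy may use any subband for either tier.

### D. Minimum Loss Ratio

Let $R_u(T)$ count the requests of $u$ served by time $T$. The loss of $u$ and the loss ratio of the policy are

$$
\ell_u=1-\liminf_{T\to\infty}\frac{R_u(T)}{\rho T},\qquad
\varepsilon=\limsup_{z\to\infty}\frac{\mathbb E\sum_{u\in[-z,z]^2}\ell_u}{4\lambda_pz^2}.
$$

For a given placement rule, let $\varepsilon^*(\rho)$ be the infimum of $\varepsilon$ over all policies. Let $\varepsilon^*(\rho,\omega)$ be the infimum over policies with share $\omega$.

## III. Bottlenecks and the Loss Exponent

The dominant cause of loss turns out to be a large region without BSs, whose cache misses must be served from outside. We first describe the capacity of such a region.

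A *configuration for* $D\subset\mathbb R^2$ is a finite list of links, with receivers $x_l\in D$, transmitters $y_l\notin D$ and powers $P_l>0$. Under independent Rayleigh fading, link $l$ succeeds with probability

$$
s_l=\prod_{k\ne l}\frac1{1+g_{lk}},\qquad
g_{lk}=\theta\,\frac{P_k|x_l-y_l|^\alpha}{P_l|x_l-y_k|^\alpha}. \tag{1}
$$

A *bottleneck* is a bounded Borel set $D$ of area $|D|>0$, together with a measurable $w:D\to[0,\infty)$, such that

$$
\sum_l w(x_l)s_l\le1\quad\text{for every configuration for }D. \tag{2}
$$

Single links show that $w\le1$. Translations and dilations preserve bottlenecks. Define

$$
\Lambda_{D,w}(t)=\frac{\eta}{|D|}\int_D\big(\varphi(tw(x))-1\big)\,dx,
$$

$$
\mathcal E=\inf\{t>0:\ \Lambda_{D,w}(t)\ge1\text{ for some bottleneck }(D,w)\}. \tag{3}
$$

A scalar equation determines $\mathcal E$ up to a factor that depends only on $\alpha$ and $\theta$.

**Lemma 1.** *For $a\in(0,1]$, let $t_a>0$ solve $a\eta(\varphi(t_a)-1)=1$. For $\xi\in(0,1)$, put $c_\xi=\min\{1,\theta(\frac{1-\xi}{1+\xi})^\alpha\}$. Then*

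$$
t_1\le\mathcal E\le\frac{t_{\xi^2}}{c_\xi}\le\frac{t_1}{\xi^2c_\xi}.
$$

*In particular, $0<\mathcal E<\infty$, and $\mathcal E\to t_1$ as $\theta\to\infty$.*

*Proof:* See Appendix A.

## IV. Loss Analysis and Minimization

In this section the placement rule and all model parameters except $\rho$ are fixed.

### A. A Lower Bound for All Policies

**Lemma 2.** *For every $\rho_0>0$, we have $\inf_{\rho\ge\rho_0}\varepsilon^*(\rho)>0$. Moreover, if $\omega_\rho\to\omega\in[0,1)$, then*

$$
\limsup_{\rho\to0}\rho\log\frac1{\varepsilon^*(\rho)}\le\mathcal E,\qquad
\limsup_{\rho\to0}\rho\log\frac1{\varepsilon^*(\rho,\omega_\rho)}\le(1-\omega)\mathcal E .
$$

*Proof:* See Appendix B.

**Remark 1.** Suppose that nothing is rejected. A client with $\ell_u>0$ then has a backlog of order $T$ at arbitrarily large times $T$. It decodes at most $1+1/\theta$ files per slot, so its first $O(T)$ requests accumulate a waiting time of order at least $T^2$. Its average service delay is therefore unbounded. Hence no policy extends the stability guarantee of [1, Proposition 1] to every client of this static network.

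### B. A Matching Policy

**Lemma 3.** *Let $\omega_\rho\to\omega\in[0,1)$ and $\omega_\rho/\rho\to\infty$, and let $0<t'<(1-\omega)\mathcal E$. There is a constant $C$ such that, for all small $\rho$, some policy with share $\omega_\rho$ rejects a fraction at most $e^{-t'/\rho}$ of the clients and serves every other client with mean delay at most $C/\omega_\rho$.*

*Proof:* See Appendix C.

### C. Loss Minimization

**Theorem 1.** *In the model of Section II,*

$$
\lim_{\rho\to0}\rho\log\frac1{\varepsilon^*(\rho)}=\mathcal E .
$$

*If $\omega_\rho\to\omega\in[0,1)$ and $\omega_\rho/\rho\to\infty$, then*

$$
\lim_{\rho\to0}\rho\log\frac1{\varepsilon^*(\rho,\omega_\rho)}=(1-\omega)\mathcal E .
$$

*Proof:* Combine Lemmas 2 and 3. For the first limit, use $\omega_\rho=\sqrt\rho$ in Lemma 3. ∎

**Remark 2.** By Theorem 1 and the first claim of Lemma 2, the supremum of the loads compatible with a loss target $\varepsilon\to0$ is

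$$
(1+o(1))\,\frac{\mathcal E}{\log(1/\varepsilon)}.
$$

The same holds if $\varepsilon$ limits the fraction of clients with $\ell_u>0$. That fraction is at least the loss ratio, and Lemma 3 rejects whole clients. This gives the first-order asymptotics of the critical rate for $\varepsilon$-stability under optimal control.

## V. Comparison with Benchmark Schemes

### A. The Dominant System

**Proposition 1.** *Suppose that all BSs transmit at equal power in every slot of their band, and that a client uses no BS but its nearest one. Then, for every placement, every share and every $\rho\le1$,*

$$
\varepsilon\ge\tfrac38e^{-\bar n}(\rho/2)^{\chi},\qquad \chi=\frac{\log(4/3)}{\log(1+\theta2^{-\alpha})}.
$$

*Proof:* Let $d_1<d_2<\cdots$ be the distances from a client to the BSs. The ratio $(d_1/d_{k+1})^2$ is the minimum of $k$ independent uniform variables, so $\mathbb P(d_{k+1}\le2d_1)=(3/4)^k$. On this event, (1) bounds the success probability by $(1+\theta2^{-\alpha})^{-k}$. Take the least $k$ that makes this at most $\rho/2$. If the cluster also has no provider, then $\ell_u\ge1/2$. ∎

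The dominant system thus supports a load of only $O(\varepsilon^{1/\chi})$, against order $1/\log(1/\varepsilon)$ for the optimum.

### B. Spectrum Partitioning

Let $\Upsilon_i$ and $\Upsilon_b$ be the D2D and BS coverage probabilities of [1], and put

$$
A=\sum_{i:\,b_i>0}\frac{q_i(1-e^{-b_ip\bar n})}{\Upsilon_i},\qquad B=\sum_iq_ie^{-b_ip\bar n}.
$$

For a fixed caching vector, the share in [1, Lemma 4] tends at light load to $\omega=\sqrt{A\Upsilon_b}/(\sqrt{A\Upsilon_b}+\sqrt B)$. Since $A\ge1-B$, Theorem 1 shows that even optimal scheduling with this split retains only the fraction

$$
1-\omega\le\sqrt{\frac{B}{(1-B)\Upsilon_b}}
$$

of the exponent. This fraction vanishes as the miss probability $B$ tends to zero.

The split of [1] follows the mean traffic, which good caching moves to the D2D band. Loss, however, comes from regions without BSs, where cellular bandwidth is scarce. A vanishing D2D share attains the full exponent, at the price of D2D slots of length $1/\omega_\rho$.

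### C. Content Placement

Ranked placement minimizes every $X_u$, so it maximizes $\mathcal E$. The lower bound for ranked placement even covers placements that depend on the entire geometry, because (4) in Appendix B remains true when $X_u$ is replaced by its minimum.

For every rule, $e^{-\bar n}(e^t-1)\le\varphi(t)-1\le e^t-1$. Lemma 1 therefore gives

$$
\log(1+1/\eta)\le\mathcal E\le c_{1/2}^{-1}\log(1+4e^{\bar n}/\eta).
$$

For fixed $\alpha,\theta,\eta$, the exponents of any two placements thus differ by a factor $O(1+\bar n)$, whatever the cache size. This order is attained between PC and ranked placement.

**Proposition 2.** *Let $q_i\propto i^{-\beta}$ with $0\le\beta<1$, and let $\theta\ge1$. Fix $\alpha,\eta,M$ and $\nu>1$, and let $N_f\to\infty$ with $\bar n=\nu N_f/M$. Every PC scheme satisfies*

$$
\mathcal E\le\frac{4e^\nu\log(1+1/\eta)}{(1-\beta)c_{1/2}},
$$

*whereas ranked placement satisfies*

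$$
\frac{\mathcal E}{\bar n}\to\tau=\inf_{0\le x<1/\nu}\frac{1-x+x\log x}{1-(\nu x)^{1-\beta}}>0 .
$$

*For $\beta=0$, $\tau$ is the positive root of $\tau=1-e^{-\nu\tau}$.*

*Proof:* See Appendix D.

For example, take uniform popularity and a mean cluster memory of twice the library. Ranked placement gives $\mathcal E\approx0.80\,\bar n$ for large clusters, while the best PC exponent stays bounded.

## VI. Conclusion

For a static version of the network of [1], we have found the optimal light-load loss exponent over all policies of Section II. Attaining it requires a vanishing reserved D2D share, and coordinated placement can improve it by an unbounded factor over PC.

The results are asymptotic, and the constants of the matching policy are not optimized. We have not identified the extremal shape in (3). Thermal noise, fading-aware scheduling, rate adaptation and coded delivery lie outside the model.

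## Appendix A: Proof of Lemma 1

Since $w\le1$, we have $\Lambda_{D,w}(t)\le\eta(\varphi(t)-1)$, and so $\mathcal E\ge t_1$.

Next let $D$ be the open unit disk and $w=c_\xi\mathbf 1\{|x|\le\xi\}$. Given a configuration, put $Q_k=P_k|y_k|^{-\alpha}$. If $|x_l|\le\xi$, then $|x_l-y_k|/|y_k|\in[1-\xi,1+\xi]$ for all $k$. Hence $g_{lk}\ge c_\xi Q_k/Q_l$, and

$$
s_l\le\Big(1+\sum_{k\ne l}g_{lk}\Big)^{-1}\le\frac{Q_l}{c_\xi\sum_kQ_k}.
$$

Thus (2) holds. For this bottleneck $\Lambda_{D,w}(t)=\eta\xi^2(\varphi(c_\xi t)-1)$, which gives the second inequality. Convexity of $\varphi$ gives $t_a\le t_1/a$, and hence the third. For the limit, let $\theta\to\infty$ and then $\xi\to1$. ∎

## Appendix B: Proof of Lemma 2

Fix a bottleneck and $t>0$ with $\Lambda(t)=1$, where $\Lambda=\Lambda_{D,w}$. By continuity, $\mathcal E$ is the infimum of such roots $t$. Dilate the bottleneck so that $\lambda_b|D|=\mu$, which leaves $\Lambda$ unchanged. Put $S=\sum_{u\in D}w(u)X_u$. Campbell's formula gives

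$$
\log\mathbb Ee^{sS}=\mu\Lambda(s).
$$

Let $f$ be the fraction of the band that BSs may use, namely $1$ or $1-\omega_\rho$.

Suppose that $D$ contains no BS. This event has probability $e^{-\mu}$ and is independent of $S$. In any slot, every finite set of BS links into $D$ is a configuration for $D$, and other transmitters only lower their SIRs. By (2), the $w$-weighted number of BS deliveries into $D$ has conditional mean at most one, given the past and the policy's decision.

Given the geometry, this weighted number is bounded, since each client decodes at most $1+1/\theta$ links. Apply the strong law for bounded martingale differences on each subband. Almost surely, the BS delivery counts $R_u^b$ satisfy

$$
\limsup_{T\to\infty}\frac1T\sum_{u\in D}w(u)R^b_u(T)\le f.
$$

Providers can serve $u$ at rate at most $\rho(1-X_u)$. Hence $\rho\ell_u\ge\rho X_u-\liminf_TR_u^b(T)/T$. Multiply by $w(u)\le1$ and sum to obtain

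$$
\sum_{u\in D}\ell_u\ge(S-f/\rho)^+ . \tag{4}
$$

The same argument applies to every translate of $D$. Averaging over translates gives

$$
\varepsilon\ge\frac{e^{-\mu}}{\eta\mu}\,\mathbb E(S-f/\rho)^+ . \tag{5}
$$

The nonzero compound Poisson variable $S$ is unbounded. Taking $\mu=f=1$ proves the first claim.

For the exponent we use Cramér's change of measure [12]. Fix $\delta>0$ and take $\mu=(1+2\delta)f/(\rho\Lambda'(t))$. Under the probability measure with density $e^{tS-\mu}$, the variable $S$ has mean $(1+2\delta)f/\rho$ and variance $\mu\Lambda''(t)=O(1/\rho)$. By Chebyshev's inequality, the event

$$
F=\{1+\delta\le\rho S/f\le1+3\delta\}
$$

has tilted probability at least $1/2$ for small $\rho$. Therefore $\mathbb P(F)\ge\frac12\exp(\mu-(1+3\delta)tf/\rho)$, and (5) yields

$$
\varepsilon\ge\frac{\delta\Lambda'(t)}{2\eta(1+2\delta)}\,e^{-(1+3\delta)tf/\rho}.
$$

This bound is uniform over policies. Let $\rho\to0$, then $\delta\to0$, and take the infimum over $t$. ∎

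## Appendix C: Proof of Lemma 3

The construction uses grid-based spatial reuse as in [13] and time sharing between link sets as in [14]. The isolation of rare regions in Step 5 resembles the "islands of errors" technique of Gács, as used in [15].

Fix $t\in(0,\mathcal E)$ and $\delta\in(0,1)$ with $(1-\delta)^8(1-\omega)t>t'$. Write $N=1/\rho$. SIRs are invariant under dilation, so rescale the plane to make the BS density $N$. The client density is then $\eta N$, and the scattering variance is $\sigma^2\lambda_b/N$. Constants below do not depend on $N$, which is taken large.

We use three subbands:

- a D2D band of fraction $\omega_\rho$;
- a *near* BS band of fraction $f_1=\delta(1-\omega_\rho)$;
- a *far* BS band of fraction $f_2=(1-\delta)(1-\omega_\rho)$.

### Step 1: Queues and short links

Consider an initially empty first-in-first-out queue with Poisson arrivals at rate $a$ per slot. Suppose its head request is served in each slot with conditional probability at least $s>a$. It is dominated by an M/G/1 queue with geometric service and unit vacations. By the vacation formula [16, Sec. 3.5], its mean delay in slots is at most

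$$
\frac1s+\frac{a(2-s)}{2s(s-a)}+\frac12\le\frac2{s-a}. \tag{6}
$$

*Claim.* There is $c_0=c_0(\alpha,\theta)>0$ with the following property. Tile the plane by squares of any side $h$. Suppose that every request offered to a subband has a transmitter within $2h$ of its client, available with probability $p'$. If each square offers Poisson traffic of rate at most $c_0p'$ per slot, all requests can be served with mean delay at most $2/(c_0p')$ slots.

To prove this, keep one queue per square and color the squares by their indices modulo $m\ge8$. In each slot choose one of the $m^2$ colors uniformly. Each square of that color sends its head request at unit power if the transmitter is available.

These transmitters are distinct. The one belonging to the square at index offset $mz$ is at distance at least $m|z|h/2$ from the receiver. Thus

$$
\sum_kg_{lk}\le\theta\sum_{z\in\mathbb Z^2\setminus\{0\}}\Big(\frac4{m|z|}\Big)^\alpha\le\frac12
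$$

for large $m$, and each transmission succeeds with probability at least $1/2$. Now use (6) with $s=p'/(2m^2)$ and $c_0=1/(4m^2)$.

### Step 2: The D2D band

Put $H=\sqrt{\omega_\rho N}$ and $h=\sqrt{H/N}$, so that $H\to\infty$ and $h\to0$. Call a client *regular* if all its providers lie within $2h$ of it and its $h$-square contains at most $c_0pH^2$ clients.

Send the cache hits of regular clients to the D2D band. A square offers rate at most $c_0pH^2\rho/\omega_\rho=c_0p$ per slot, so Step 1 gives mean delay $O(1/\omega_\rho)$. All other requests go to the BSs. Client $u$ offers them rate $\rho Y_u$, where $Y_u=X_u$ if $u$ is regular and $Y_u=1$ otherwise.

Let $V_D$ count the irregular clients in a fixed bounded Borel set $D$. We claim that, uniformly over translates of $D$,

$$
N^{-1}\log\mathbb P(V_D>\delta'N)\to-\infty\quad\text{for every }\delta'>0. \tag{7}
$$

A client has a provider beyond $2h$ with probability at most $\bar n\exp(-H/(\sigma^2\lambda_b))$. The number $V_1$ of such clients in $D$ is therefore Poisson with mean $o(N)$.

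The remaining irregular clients number at most $V_2=\sum K\mathbf 1\{K>c_0pH^2\}$. Here the sum runs over the $O(N/H)$ squares that meet $D$, and their client counts $K$ are independent Poisson variables with mean $\eta H$. For fixed $s>0$ and large $N$,

$$
\mathbb Ee^{sK\mathbf 1\{K>c_0pH^2\}}\le1+\exp(\eta He^{s+1}-c_0pH^2)\le2 .
$$

Thus $\log\mathbb Ee^{sV_i}=o(N)$ for $i=1,2$ and every fixed $s>0$. Markov's inequality gives (7).

### Step 3: Cells and pixels

Tile the plane by square *cells* of side $r$. A cell is *crowded* if it contains more than $c_0f_1N$ clients. Its client count is Poisson with mean $\eta r^2N$, so for small $r$ this has probability at most $(e\eta r^2/(c_0f_1))^{c_0f_1N}$. Fix $r$ so that this is at most $e^{-tN}$ for large $N$.

Subdivide the cells into half-open square *pixels* of side $\gamma<r/3$, with $\gamma$ so small that

$$
\kappa:=\Big(\frac{r+3\gamma}{r-3\gamma}\Big)^\alpha\le\frac1{1-\delta}.
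$$

A pixel is *sparse* if it contains fewer than $\sqrt N$ BSs. Pixels are sparse independently, each with probability $\exp(-\gamma^2N+o(N))$.

### Step 4: Schedules for a shape

A *shape* $D$ is a nonempty finite union of pixels. Its *deep* pixels $\Pi_1,\dots,\Pi_J$ are those at distance at least $r$ from $D^c$. If $J=0$, all sets chosen in this step are empty.

Consider configurations for $D$ whose receivers lie in deep pixels. The *rate vector* of such a configuration has entries $v_j=\sum_{l:x_l\in\Pi_j}s_l$. A *schedule* $\pi$ is a finitely supported distribution on these configurations, with mean rate vector $v(\pi)$.

Call $w\in[0,\infty)^J$ a *weight vector* if $w\cdot v\le1$ for every rate vector $v$. The function equal to $w_j$ on $\Pi_j$ and zero elsewhere then makes $D$ a bottleneck, because deleting links of weight zero only helps the other links.

*Claim.* There are finite sets $\mathcal W_D$ of weight vectors and $\mathcal P_D$ of schedules such that, for every $y\ge0$,

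$$
\max_{w\in\mathcal W_D}w\cdot y\le(1-\delta)^2
\ \Longrightarrow\
\text{some }\pi\in\mathcal P_D\text{ has }v_j(\pi)>y_j\text{ for all }j. \tag{8}
$$

To prove this, put $\|y\|=\sup_ww\cdot y$ for $y\ge0$, where $w$ ranges over all weight vectors. This function is homogeneous, and it is continuous because $w\in[0,1]^J$.

The open disk of radius $r$ about the center of $\Pi_j$ lies in $D$, and the concentric disk of radius $r/3$ contains $\Pi_j$. By Appendix A, $c_{1/3}e_j$ is a weight vector, where $e_j$ is the $j$th unit vector. Hence $\mathcal B=\{y\ge0:\|y\|\le1\}$ is compact. Cover $\{y\ge0:\|y\|=1\}$ by finitely many open sets $\{w\cdot y>1-\delta\}$. This gives a finite $\mathcal W_D$ with

$$
\max_{w\in\mathcal W_D}w\cdot y\ge(1-\delta)\|y\|\quad\text{for all }y\ge0 .
$$

Let $\mathcal H$ be the convex set of vectors in $\mathbb R^J$ dominated by some $v(\pi)$. Suppose that some $y\in\mathcal B$ lies outside its closure. Separation gives $w\ne0$ with $w\cdot y>\sup_{v\in\mathcal H}w\cdot v$. Since $\mathcal H$ is closed downward, $w\ge0$. The supremum is positive because single links have rate vectors $e_j$. Scaling it to one produces a weight vector with $w\cdot y>1$, a contradiction.

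Each $y\in\mathcal B$ therefore has a schedule with rates at least $y_j-\delta/J$. Use this schedule with probability $1-\delta$, and otherwise use a single link into a uniformly chosen deep pixel. The resulting rates strictly exceed $(1-\delta)y_j$. These strict inequalities persist near $y$, so finitely many schedules suffice for all of $\mathcal B$. The hypothesis of (8) implies $y/(1-\delta)\in\mathcal B$, and the claim follows.

### Step 5: Islands

Normalize every configuration used by $\mathcal P_D$ to total power one, and let $P_{\min}(D)>0$ be the least power that occurs. Call the pixels containing their transmitters the *feeders* of $D$. Choose $L(D)>r$ larger than the diameter of the union of $D$ and its feeders.

Define

$$
\Gamma(d)=\sup_x\sum_{\Pi:\,\operatorname{dist}(x,\Pi)\ge d}\operatorname{dist}(x,\Pi)^{-\alpha},
$$

where the sum is over pixels. Since $\alpha>2$, $\Gamma(d)\to0$ as $d\to\infty$. Choose a guard distance $G(D)>2L(D)$ which, if $J\ge1$, also satisfies

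$$
\theta L(D)^\alpha\,\Gamma(G(D)/2)\le\delta P_{\min}(D). \tag{9}
$$

Make all choices in Steps 4 and 5 invariant under translations of the pixel grid.

A shape $D$ is *isolated* if all its pixels are sparse and no other sparse pixel lies within $G(D)$ of it. Two overlapping isolated shapes are nested. Indeed, if $\operatorname{diam}D'\le\operatorname{diam}D$, then every pixel of $D'$ lies within $G(D)$ of $D$ and so belongs to $D$.

Let $\mathcal S_1$ consist of the single pixels. Let $\mathcal S_{i+1}$ consist of the shapes obtained from some $D\in\mathcal S_i$ by adding one new pixel within $G(D)$ of $D$. By induction, each $\mathcal S_i$ has finitely many translation classes. Put $k_0=\lceil t/\gamma^2\rceil$ and $\mathcal S=\bigcup_{i\le k_0}\mathcal S_i$.

An *island* is a maximal isolated member of $\mathcal S$. Distinct islands are disjoint, so

$$
\operatorname{dist}(D,D')>\max\{G(D),G(D')\}. \tag{10}
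$$

Suppose that a sparse pixel belongs to no island. Starting from it, repeatedly add a sparse pixel that violates isolation. This produces an entirely sparse member of $\mathcal S_{k_0+1}$. A given pixel lies in finitely many members of that family. Hence the probability that it is sparse and outside all islands is at most

$$
O(1)\,e^{-(k_0+1)\gamma^2N+o(N)}\le e^{-tN}. \tag{11}
$$

### Step 6: The policy and its delay

For a shape $D$, put $Z_j=\sum_{u\in\Pi_j}Y_u$. Reject all clients in:

1. crowded cells;
2. sparse pixels outside the islands;
3. islands $D$ for which some $w\in\mathcal W_D$ has $w\cdot Z>(1-\delta)^5f_2N$.

*Near band.* Consider an admitted client outside the deep pixels of islands. Its pixel is either nonsparse or within $r$ of a nonsparse pixel. It therefore has a BS within $r+3\gamma<2r$. Its cell offers rate at most $c_0$ per near-band slot. Step 1 serves its BS requests with mean delay $O(1)$.

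*Far band.* For an island that passes test 3, apply (8) to $y=Z/((1-\delta)^3f_2N)$ to obtain a schedule $\pi$. Keep one queue for each link $l$ of each configuration $c$ with $\pi(c)>0$. Route each admitted BS request from $\Pi_j$ independently to a queue $(c,l)$ with $x_l\in\Pi_j$, with probability $\pi(c)s_l/v_j(\pi)$. This queue has Poisson arrivals of rate at most $(1-\delta)^3\pi(c)s_l$ per slot.

Feeders are not sparse. For large $N$, we can therefore assign distinct BSs to the links of $c$, each in the pixel of its nominal transmitter $y_l$. In every slot, draw $c$ from $\pi$ and activate each of its links independently with probability $1-\delta$. An activated link with a nonempty queue sends its head request at power $P_l$.

Every nominal distance $|x_l-y_k|$ is at least $r$ and differs from the actual distance by less than $3\gamma$. So each actual coefficient in (1) is at most $\kappa g_{lk}$. Averaged over its activation, interferer $k$ contributes a factor of at least

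$$
1-\frac{(1-\delta)\kappa g_{lk}}{1+\kappa g_{lk}}\ge\frac1{1+g_{lk}} .
$$

By (10), distinct islands share no feeders, so each pixel radiates total power at most one on this band. Also by (10), the feeders of other islands are at distance at least $G(D)/2$ from $D$. By (9), their coefficients in (1) sum to at most $\delta$. They therefore contribute a factor of at least $1-\delta$, whatever their activity.

The head request of queue $(c,l)$ is thus served with conditional probability at least $(1-\delta)^2\pi(c)s_l$. This exceeds the arrival rate by at least $\delta(1-\delta)^2\pi(c)s_l$. The last quantity ranges over a finite set of positive numbers that does not depend on $N$. By (6), the mean delay is $O(1)$.

### Step 7: The rejected fraction

Fix $D\in\mathcal S$ and $w\in\mathcal W_D$, viewed as a function on $D$. Put $S=\sum_{u\in D}w(u)X_u$ and $b=(1-\delta)^6f_2$. Since $w\cdot Z\le S+V_D$, failure of test 3 for this $w$ requires

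$$
S>bN\qquad\text{or}\qquad V_D>\delta(1-\delta)^5f_2N.
$$

The second event is negligible by (7). For the first, $t<\mathcal E$ implies $\Lambda_{D,w}(t)<1$. Independence of the two tiers and Chernoff's bound give

$$
\mathbb P(D\text{ entirely sparse},\,S>bN)
\le e^{-N|D|+o(N)}\,e^{N|D|\Lambda_{D,w}(t)-tbN}
\le e^{-tbN+o(N)} .
$$

A given pixel is involved in finitely many pairs $(D,w)$. Together with Step 3 and (11), this shows that each pixel is rejected with probability at most

$$
P_N=\exp\big(-(1-\delta)^7(1-\omega)tN+o(N)\big),
$$

uniformly over pixels.

The client count of a pixel is Poisson with mean $\eta\gamma^2N$. By Hölder's inequality, its expected number of rejected clients is at most $O(N)P_N^{1-\delta}$. The rejected fraction is therefore at most $\exp(-(1-\delta)^8(1-\omega)tN+o(N))$, which is below $e^{-t'N}$ for large $N$. ∎

## Appendix D: Proof of Proposition 2

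Under PC, file $i$ is absent from a cluster with probability $e^{-\bar nb_i}$. Also $q_{N_f}\ge(1-\beta)/N_f$. Jensen's inequality gives

$$
\mathbb EX_u\ge\frac{1-\beta}{N_f}\sum_ie^{-\bar nb_i}\ge(1-\beta)e^{-\nu}.
$$

Since $\varphi(t)\ge e^{t\mathbb EX_u}$, we have $t_1\le\log(1+1/\eta)/\mathbb EX_u$. Lemma 1 with $\xi=1/2$ gives the bound for PC.

For ranked placement, put $I(x)=1-x+x\log x$ and $\psi(x)=1-(\nu x)^{1-\beta}$. On $[0,1/\nu]$ we have $I\ge I(1/\nu)>0$, so $\tau>0$.

A cluster with $k\ge\bar n/\nu$ providers has no misses. Uniformly over smaller $k$, its miss mass is $\psi(k/\bar n)+o(1)$. By Stirling's formula, $k$ providers occur with probability $\exp(-\bar nI(k/\bar n)+O(\log\bar n))$. Hence, for fixed $s>0$,

$$
\varphi(s\bar n)-1=\sum_{k<\bar n/\nu}e^{-\bar nI(k/\bar n)+o(\bar n)}\Big(e^{s\bar n\psi(k/\bar n)+o(\bar n)}-1\Big).
$$

If $s<\tau$, the continuous function $s\psi-I$ is negative on all of $[0,1/\nu]$, so the sum tends to zero. If $s>\tau$, this function is positive at some $x<1/\nu$, and the term $k=\lfloor x\bar n\rfloor$ tends to infinity. Thus $t_a/\bar n\to\tau$ for every fixed $a$.

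By Lemma 1, all limit points of $\mathcal E/\bar n$ lie in $[\tau,\tau/c_\xi]$. Since $\theta\ge1$, we have $c_\xi\to1$ as $\xi\to0$, which proves the limit.

For $\beta=0$, the maximum of $s(1-\nu x)-I(x)$ over $x\ge0$ is $s-1+e^{-\nu s}$, attained at $x=e^{-\nu s}$. At the positive root $s$ of this expression, the maximizer satisfies $s(1-\nu x)=I(x)>0$. It therefore lies below $1/\nu$, and so $s=\tau$. ∎
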